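# Wasserstein Singular Vectors Without a Fixed Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors are a pair of distances, one between the samples of a dataset and one between its features, each obtained from the other by Optimal Transport (OT). Huizing, Cantini and Peyré proved that they exist for every positive regularization, by constructing an invariant set and applying Brouwer's theorem. We give a one-paragraph proof that requires no estimate and no fixed point theorem. We relax the equation to an inequality and observe that an extremal solution satisfies it with equality. Similar comparisons give a direct proof of their uniqueness criterion, and show that uniqueness and linear convergence of power iterations hold for every positive regularization.

## 1. Introduction

Comparing histograms by OT requires a ground metric between their bins. Huizing et al. (2022) proposed to learn this metric from an unlabeled dataset $X\in\mathbb R_+^{n\times m}$ by solving a non-linear singular vector problem. This paper concerns the proof that their problem has a solution.

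**Discrete histograms.** The data are $n$ probability vectors $a_i\in\mathbb R_+^m$ (the samples) and $m$ probability vectors $b_k\in\mathbb R_+^n$ (the features). Typically they are the normalized rows and columns of $X$, but we use no relation between the two families.

**Optimal Transport distances.** Let $\Gamma(a,a')$ be the polytope of non-negative matrices with row sums $a$ and column sums $a'$. The transport cost for a ground metric $C$ is
$$
W_C(a,a')=\min_{P\in\Gamma(a,a')}\langle P,C\rangle .
$$

**From a fixed point to a minimizer.** Going from features to samples and back defines a monotone map $T$ on ground metrics, and the problem is to solve $T(C)=\kappa C$. We start from the inequality $T(C)\le\kappa C$, which is easy to satisfy. Replacing $C$ by $T(C)/\kappa$ preserves the inequality and can only lower the entries of $C$. If the largest entry drops, the regularizer creates slack in every off-diagonal entry, and $\kappa$ can be lowered. If it does not, we have a smaller matrix of the same norm. A pair that cannot be improved in either way therefore solves the equation.

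### 1.1. Previous works

**Wasserstein singular vectors.** The existence result is Theorem 2.3 of Huizing et al. (2022). Their proof compares $W_C$ and the regularizer with the $\ell^1$ norm from both sides. It deduces a threshold $\rho$ such that normalized metrics with off-diagonal entries at least $\rho$ form an invariant set, and then applies Brouwer's theorem. Their uniqueness criterion (Theorem 2.5) rests on a theorem of Akian et al. (2016) on semi-differentiable maps and on the linear Perron–Frobenius theorem. Düsterwald et al. (2025) also use Brouwer's theorem, for a tree-based variant. Auffenberg et al. (2025) obtain uniqueness and convergence from Banach's theorem under conditions on Lipschitz constants. The unregularized problem for a single Markov kernel was studied earlier by Völlering (2017).

**Non-linear Perron–Frobenius theory.** General results also avoid Brouwer's theorem, by working with Hilbert's projective metric. Gaubert and Gunawardena (2004) prove that orbits are bounded in this metric under a connectivity condition, and extract an eigenvector by two successive limits. The closest result is Theorem 4.3 of Lemmens et al. (2018), on monotone homogeneous maps of the form $f(x)+\varepsilon|x|u$. It gives a unique normalized eigenvector by establishing a contraction on a ball of a complete Hilbert metric space. Existence and uniqueness for positive regularization can be derived from it, so our contribution on these points is the proof. We use none of these results.

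**Extremal and comparison arguments.** Optimizing the constant in an eigenvector inequality is the idea of Collatz (1942) and Wielandt (1950) for non-negative matrices. Its non-linear form, and the descent step $C\mapsto T(C)/\kappa$, appear in Gaubert and Gunawardena (2004, Proposition 1 and Lemma 3). Our observation is that the regularizer makes this single step sufficient, once ties are broken by the sum of the entries. Scaling two eigenvectors until they touch is the classical route to uniqueness. Our convergence proof adapts the averaging argument of Markov and Doeblin (see Seneta, 1981). Krause (1986) gives related results for non-linear maps.

### 1.2. Contributions

Our main contribution is the proof of Theorem 2.2, which is the existence theorem of Huizing et al. (2022) for every regularization $\tau>0$ and every regularizing norm. Its only analytic ingredient is that a continuous function attains its minimum on a compact set. It needs no norm comparison, invariant-set threshold, projective metric or study of orbits.

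The remaining results are complements, and the existence proof does not depend on them. Remark 2.3 shows that the hypothesis $\tau>0$ cannot be dropped. Theorem 2.4 gives an elementary proof of their uniqueness criterion and shows that it is only needed when $\tau=0$. Proposition 2.5 extends their linear convergence result from large $\tau$ to all $\tau>0$.

### Notations

We write $\bar{\mathcal D}_m$ for the closed convex cone of pseudo-distances on $m$ points. These are the symmetric non-negative matrices with zero diagonal that satisfy the triangle inequality. The relation $C'\le C$ is entrywise, and $C'\prec C$ means that $C'_{k,\ell}<C_{k,\ell}$ for **all** $k\ne\ell$. The set of distances is $\mathcal D_m=\{C\in\bar{\mathcal D}_m: 0\prec C\}$. We set $\|C\|_\infty=\max_{k,\ell}|C_{k,\ell}|$.

## 2. Singular Vectors by Minimization

This section states the problem, isolates the property of the regularizer that we need, and deduces existence and uniqueness from it.

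### 2.1. Wasserstein Singular Vectors

**Wasserstein distance map.** Fix $\tau\ge0$ and a norm $R$ on each of $\mathbb R^m$ and $\mathbb R^n$. For $C\in\bar{\mathcal D}_m$ and $D\in\bar{\mathcal D}_n$, define
$$
\begin{aligned}
\Phi_A(C)_{i,j}&=W_C(a_i,a_j)+\tau\|C\|_\infty R(a_i-a_j),\\
\Phi_B(D)_{k,\ell}&=W_D(b_k,b_\ell)+\tau\|D\|_\infty R(b_k-b_\ell),
\end{aligned}\tag{1}
$$
and let $T=\Phi_B\circ\Phi_A$.

**Wasserstein singular vectors.** These are the pairs $(C,D)\in\mathcal D_m\times\mathcal D_n$ such that
$$
\Phi_B(D)=\lambda C,\qquad \Phi_A(C)=\mu D\qquad\text{for some }\lambda,\mu>0. \tag{2}
$$

**Standing assumptions.** The $a_i$ are pairwise distinct, and so are the $b_k$. This is implicit in Huizing et al. (2022), and it is necessary, since $a_i=a_j$ forces $D_{i,j}=0$ in (2). Leaving aside the trivial case $n=m=1$, we then have $n,m\ge2$.

### 2.2. Theoretical Properties

**Properties of the distance map.** Part (i) below is standard, and we prove it for completeness. Part (ii) describes the effect of the regularizer.

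**Proposition 2.1.**

*(i) The map $\Phi_A$ sends $\bar{\mathcal D}_m$ to $\bar{\mathcal D}_n$ and is continuous, monotone and positively 1-homogeneous. The analogous statements hold for $\Phi_B$ and $T$.*

*(ii) Let $\tau>0$ and $C',C\in\bar{\mathcal D}_m$. If $C'\le C$ and $\|C'\|_\infty<\|C\|_\infty$, then $\Phi_A(C')\prec\Phi_A(C)$ and $T(C')\prec T(C)$.*

*Proof.* (i) The map $C\mapsto W_C(a,a')$ is a minimum of finitely many linear forms with non-negative coefficients, one for each vertex of $\Gamma(a,a')$. It is thus continuous, monotone and homogeneous, and so is $\|\cdot\|_\infty$ on non-negative matrices.

Both terms in (1) are pseudo-distances. For the second, this holds because $R$ is a norm. For the first, transposing couplings gives symmetry, and the diagonal coupling gives $W_C(a,a)=0$. Given $P\in\Gamma(a,a')$ and $Q\in\Gamma(a',a'')$, the usual glued coupling $S_{k,\ell}=\sum_{s:\,a'_s>0}P_{k,s}Q_{s,\ell}/a'_s$ lies in $\Gamma(a,a'')$. Since $C_{k,\ell}\le C_{k,s}+C_{s,\ell}$, it satisfies $\langle S,C\rangle\le\langle P,C\rangle+\langle Q,C\rangle$, which gives the triangle inequality.

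(ii) When $C$ is replaced by $C'$, the first term of $\Phi_A(C)_{i,j}$ does not increase, and for $i\neq j$ the second strictly decreases. Hence $\Phi_A(C')\prec\Phi_A(C)$. In particular $\|\Phi_A(C')\|_\infty<\|\Phi_A(C)\|_\infty$, so the same argument applies to $\Phi_B$. ∎

**Existence of singular vectors.** We now prove the main theorem.

**Theorem 2.2** (Huizing et al., 2022, Theorem 2.3). *For every $\tau>0$, problem (2) has a solution $(C,D)\in\mathcal D_m\times\mathcal D_n$.*

*Proof.* Call $(\kappa,C)\in\mathbb R_+\times\bar{\mathcal D}_m$ *admissible* if
$$
\|C\|_\infty=1\quad\text{and}\quad T(C)\le\kappa C .
$$
Any distance of norm $1$ is admissible with some large $\kappa_0$, and the admissible pairs with $\kappa\le\kappa_0$ form a compact set. Choose an admissible pair with the least $\kappa$ and, among those, with the least sum of entries of $C$.

Proposition 2.1(ii), applied to $0$ and $C$, gives $0\prec\Phi_A(C)$ and $0\prec T(C)\le\kappa C$. Hence $\kappa>0$. The matrix $C'=T(C)/\kappa$ lies in $\mathcal D_m$ and satisfies $C'\le C$, so
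$$
T(C')\le T(C)=\kappa C'. \tag{3}
$$
If $\|C'\|_\infty<1$, then (3) is strict in every off-diagonal entry by Proposition 2.1(ii). The matrix $C'/\|C'\|_\infty$ is then admissible with a smaller $\kappa$, which is impossible. So $\|C'\|_\infty=1$, and $(\kappa,C')$ is admissible by (3). Since $C'\le C$, minimality of the sum forces $C'=C$. Thus $T(C)=\kappa C$, and the pair $(C,\Phi_A(C))$ solves (2) with $\lambda=\kappa$ and $\mu=1$. ∎

By homogeneity, the two matrices of a solution can be rescaled independently. In particular, both can be given norm $1$.

**The case $\tau=0$.** Huizing et al. (2022) ask whether the theorem extends to $\tau=0$. The familiar behavior of OT on product spaces shows that it does not without further hypotheses, even for a dataset with positive entries.

**Remark 2.3** (Product datasets). *Let $K_p=\frac12\begin{pmatrix}1+p&1-p\\1-p&1+p\end{pmatrix}$ and $X=K_p\otimes K_q$ with $0<q<p<1$. For this dataset and $\tau=0$, problem (2) has no solution in $\mathcal D_4\times\mathcal D_4$. The computation is given in Appendix A.*

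**Uniqueness of singular vectors.** Given a solution $(C,D)$, choose optimal couplings $P(a_i,a_j)$ for $C$ and $P(b_k,b_\ell)$ for $D$. Their *coupling graph* has as vertices the sample pairs $(i,j)$ with $i\ne j$ and the feature pairs $(k,\ell)$ with $k\ne\ell$. Its arrows are
$$
(k,\ell)\to(i,j)\ \text{ if }P(a_i,a_j)_{k,\ell}>0,\qquad
(i,j)\to(k,\ell)\ \text{ if }P(b_k,b_\ell)_{i,j}>0 .
$$
Diagonal pairs are left out because they could never be reached from off-diagonal ones. Case (ii) below is Theorem 2.5 of Huizing et al. (2022).

**Theorem 2.4.** *A solution $(C,D)$ of (2) is unique, up to rescaling each matrix, if (i) $\tau>0$, or (ii) one of its coupling graphs is strongly connected.*

*Proof.* Let $(C',D')$ be another solution. Then $T(C)=\kappa C$ and $T(C')=\kappa'C'$ for some $\kappa,\kappa'>0$. Rescaling changes neither these eigenvalues nor the optimal couplings. We may thus assume that $C'\le C$, with equality at some off-diagonal entry $e$, and that $D=\Phi_A(C)$ and $D'=\Phi_A(C')$. It suffices to show that $C'=C$.

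Reading $T(C')\le T(C)$ at $e$ gives $\kappa'\le\kappa$. Exchanging the roles of the two solutions gives $\kappa'=\kappa$. Therefore $T(C')_e=T(C)_e$.

(i) Proposition 2.1(ii) now forces $\|C'\|_\infty=\|C\|_\infty$, so $C'/\|C'\|_\infty\le C/\|C\|_\infty$. This last inequality does not depend on the scaling, and exchanging roles gives the reverse one. Hence $C'=C$.

(ii) By (i) we may assume $\tau=0$. The chosen couplings are optimal for $(C,D)$ and feasible for $(C',D')$, so
$$
(D-D')_{i,j}\ge\langle P(a_i,a_j),\,C-C'\rangle,\qquad
\kappa\,(C-C')_{k,\ell}\ge\langle P(b_k,b_\ell),\,D-D'\rangle .
$$
Both $C-C'$ and $D-D'$ are non-negative. So if the difference vanishes at a vertex, it vanishes at every vertex with an arrow to that one. It vanishes at $e$, and every vertex has a path to $e$. Hence $C'=C$. ∎

**Convergence of power iterations.** Starting from $D_0\in\mathcal D_n$, the power iterations are
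$$
C_{t+1}=\frac{\Phi_B(D_t)}{\|\Phi_B(D_t)\|_\infty},\qquad
D_{t+1}=\frac{\Phi_A(C_{t+1})}{\|\Phi_A(C_{t+1})\|_\infty}.
$$
For two distances $Z,D$ of the same size, let $\delta(Z,D)=\max(Z/D)/\min(Z/D)-1$, where the ratios run over off-diagonal entries. The following bound is proved in Appendix B.

**Proposition 2.5.** *Let $\tau>0$, and let $(C,D)$ be the solution of (2) with $\|C\|_\infty=\|D\|_\infty=1$. Choose $c>0$ such that $R\ge c\|\cdot\|_1$ on both spaces, and set $\theta=1/(1+2c\tau)<1$. Then for all $t\ge1$,*
$$
\|C_t-C\|_\infty\le\theta^{2t-1}\,\delta(D_0,D),\qquad
\|D_t-D\|_\infty\le\theta^{2t}\,\delta(D_0,D).
$$

## 3. Conclusion and Perspectives

Regularized Wasserstein singular vectors exist because shrinking a ground metric so that its diameter drops strictly lowers every induced distance. This property turns an extremal solution of $T(C)\le\kappa C$ into an eigenvector, and it also gives uniqueness. The existence proof uses only Proposition 2.1. It therefore applies unchanged when the matrices $(R(a_i-a_j))_{i,j}$ and $(R(b_k-b_\ell))_{k,\ell}$ are replaced by any fixed distances. We have not addressed Sinkhorn divergences, nor characterized the datasets that admit a solution when $\tau=0$.

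## A. Proof of Remark 2.3 (Product Datasets)

Index the rows and columns of $X$ by $\{0,1\}^2$. The matrix $X$ is symmetric and stochastic with distinct rows, so $\Phi_A=\Phi_B$. For $u,v>0$, consider the distance
$$
H_{u,v}(x,y)=u\,\mathbf 1_{x_1\ne y_1}+v\,\mathbf 1_{x_2\ne y_2}.
$$
The two rows of $K_p$ are at total variation distance $p$. Under any coupling of $a_x$ and $a_y$, the first coordinates therefore differ with probability at least $p\,\mathbf 1_{x_1\ne y_1}$. Likewise, the second coordinates differ with probability at least $q\,\mathbf 1_{x_2\ne y_2}$. A product of optimal couplings attains both bounds. Hence $\Phi_A(H_{u,v})=H_{pu,qv}$.

Suppose that $T(C)=\kappa C$ with $C\in\mathcal D_4$ and $\kappa>0$. Choose $\alpha,\beta>0$ with $\alpha C\le H_{1,1}\le\beta C$. Applying $T$ repeatedly gives
$$
\alpha\kappa^tC\le H_{p^{2t},\,q^{2t}}\le\beta\kappa^tC\qquad\text{for all }t\ge0 .
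$$
At a pair of points differing only in the first coordinate, this forces $\kappa=p^2$. At a pair differing only in the second, it forces $\kappa=q^2$. This contradicts $q<p$. ∎

## B. Proof of Proposition 2.5 (Convergence of Power Iterations)

A coupling that leaves the mass $\min(a_i,a_j)$ in place shows that $W_C(a_i,a_j)\le\frac12\|C\|_\infty\|a_i-a_j\|_1$. For $i\ne j$, the share of the transport term in (1) thus satisfies
$$
w_{i,j}:=\frac{W_C(a_i,a_j)}{\Phi_A(C)_{i,j}}\le\theta .
$$
Let $Z\in\mathcal D_m$, and set $\alpha=\min(Z/C)$, $\beta=\max(Z/C)$ and $s=\|Z\|_\infty/\|C\|_\infty$. Since $\alpha C\le Z\le\beta C$, we have $\alpha\le s\le\beta$ and $\alpha W_C\le W_Z\le\beta W_C$. Therefore
$$
w_{i,j}\,\alpha+(1-w_{i,j})\,s\ \le\ \frac{\Phi_A(Z)_{i,j}}{\Phi_A(C)_{i,j}}\ \le\ w_{i,j}\,\beta+(1-w_{i,j})\,s .
$$
All these ratios lie in $[\,s-\theta(s-\alpha),\ s+\theta(\beta-s)\,]$. This interval has length $\theta(\beta-\alpha)$, and its left endpoint is at least $\alpha$. Hence
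$$
\delta(\Phi_A(Z),\Phi_A(C))\le\theta\,\frac{\beta-\alpha}{\alpha}=\theta\,\delta(Z,C).
$$
The same holds for $\Phi_B$ and $D$. Since $\delta$ is invariant under rescaling of either argument, (2) gives
$$
\delta(C_{t+1},C)\le\theta\,\delta(D_t,D),\qquad \delta(D_{t+1},D)\le\theta\,\delta(C_{t+1},C).
$$
Finally, if $\|Z\|_\infty=\|C\|_\infty=1$, then $\alpha\le1\le\beta$, so $\|Z-C\|_\infty\le\beta-\alpha\le\delta(Z,C)$. Applying this to $(C_t,C)$, and likewise to $(D_t,D)$, proves both bounds. ∎
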